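# When Good Exploration Options Are Easy to Find: Minimizing Cover Time with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Options can help a randomly acting agent reach distant states. Jinnai et al. (2019a) proposed choosing $k$ pairs of point options to minimize the cover time of the resulting random walk. They gave a spectral heuristic with no approximation ratio and left NP-hardness open. We determine the approximability of this problem up to the value of a constant. On every undirected state graph, with arbitrary transition probabilities, a deterministic polynomial-time algorithm uses at most $k$ pairs and comes within a universal constant factor of the optimal cover time. The spectral heuristic can lose a factor linear in the number $n$ of states. A factor of $1.003$ is NP-hard to achieve, even on simple graphs of bounded degree. On directed state graphs, a factor of $2^{n^{1-\epsilon}}$ is NP-hard.

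## 1 Introduction

Until it sees a reward, a reinforcement learning agent often does little more than follow a random walk. A common way to improve this walk is to add options, which carry the agent from one state to another in a single decision. If only $k$ of them may be added, where should they go?

Jinnai et al. (2019a) made this question precise. A pair of opposite point options adds an edge to the state graph, and the goal is to add $k$ edges that minimize the expected time to visit every state. They observed that the problem was believed to be NP-hard but that no proof was known. They also noted that even good solutions are difficult to find, since adding an edge can increase the cover time. Their algorithm, *covering options*, improves a spectral upper bound instead. To our knowledge, no nontrivial guarantee relative to the optimum has been proved for any algorithm.

Our main contribution is a constant-factor approximation on all weighted undirected state graphs. The constant does not depend on the numbers of states, actions or options, or on the smallest transition probability. The algorithm never exceeds the budget. This matters because, when some transitions are rare, one additional edge can change the optimum by an arbitrarily large factor. The same options also approximate the optimal maximum hitting time.

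We complement this with two hardness results. The first proves the conjectured NP-hardness and rules out an approximation scheme. The second shows that on directed state graphs, every efficient algorithm loses a nearly exponential factor unless P = NP.

## 2 Related Works

The closest work is Jinnai et al. (2019a). They bound the cover time through the second Laplacian eigenvalue and increase that eigenvalue with the heuristic of Ghosh and Boyd (2006). Eigenoptions (Machado et al., 2017) also use Laplacian eigenvectors. Maximizing the eigenvalue is NP-hard (Mosk-Aoyama, 2008), but it is a different objective, as Section 5 shows. Jinnai et al. (2019b) give hardness and approximation results for options that minimize planning time.

Aghazadeh (2026) proves that evaluating the cover time exactly is #P-hard. That does not settle the difficulty of finding good edges, or of approximation. Ding, Lee and Peres (2012) and Zhai (2018) express the cover time of a given graph through the Gaussian free field, and our analysis relies on their theorems.

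Other network design objectives have been studied. These include the effective resistance of one pair (Chan et al., 2022), hitting times between two given groups (Adriaens et al., 2023), and the choice of target sets for a walk (Clark et al., 2017). For the shortest-path diameter, joining well-spread centers by a star gives a constant factor (Li et al., 1992; Bilò et al., 2012). We borrow that idea, although one star is not enough for the cover time. Our centers come from determinant local search, a technique also used for barycentric spanners (Awerbuch and Kleinberg, 2008).

## 3 Preliminaries

Consider a known MDP with state set $\mathcal S$ of size $n\ge2$. Let $w(u,v)=\sum_a P(v\mid u,a)$, summed over the actions available at $u$. Put $\deg(u)=\sum_v w(u,v)\ge1$ and $\operatorname{vol}=\sum_u\deg(u)$. Uniformly random actions move the agent from $u$ to $v$ with probability $w(u,v)/\deg(u)$. We assume that this chain is irreducible and that the weights are rational.

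We call $G=(\mathcal S,w)$ a *network* if $w$ is symmetric. Loops are allowed. Networks include the undirected graphs of Jinnai et al. (2019a). They also include the MDPs with *locally symmetric actions*, in which the actions leading from $u$ to $v$ can be matched to those leading from $v$ to $u$ with equal probabilities (Liu and Brunskill, 2018).

**Definition 1.** The cover time $t_{\rm cov}$ is the expected number of steps needed to visit every state, from the worst start. The hitting time $t_{\rm hit}$ is the largest expected number of steps needed to go from one state to another.

**Definition 2.** A *link* $\{a,b\}$, with $a\ne b$, is a pair of point options from $a$ to $b$ and back. It adds $1$ to $w(a,b)$ and to $w(b,a)$. For a multiset $F$ of links, $G+F$ is the resulting graph. The *option selection problem* is to minimize $t_{\rm cov}(G+F)$ subject to $|F|\le k$.

As in Jinnai et al. (2019a), an option counts as one step.

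In a network, define the energy of a function and the effective resistance by
$$\mathcal E_G(f)=\sum_{\{u,v\}}w(u,v)(f(u)-f(v))^2,\qquad R_G(v,U)=\max\{f(v)^2: f|_U=0,\ \mathcal E_G(f)\le1\}.$$
Set $R_G(v,\emptyset)=\infty$, $R_G(u,v)=R_G(u,\{v\})$ and $\Delta(G)=\max_{u,v}R_G(u,v)$.

For nonempty $U$, let $\mathcal V_U$ be the space of functions that vanish on $U$. The *Gaussian free field* $\eta^{G,U}$ is the random element of $\mathcal V_U$ with density proportional to $e^{-\mathcal E_G(f)/2}$. Put
$$M(G,U)=\mathbb E\|\eta^{G,U}\|_\infty,\qquad M(G)=\mathbb E\max_v\eta^{G,\{z\}}(v).$$
The second quantity does not depend on $z$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Theorem 3.** Every network satisfies the following.

(a) (Ding, Lee and Peres, 2012) $\;t_{\rm cov}\asymp\operatorname{vol}\cdot M^2$.

(b) (Zhai, 2018) $\;\big|t_{\rm cov}-\tfrac12\operatorname{vol}\cdot M^2\big|\lesssim\operatorname{vol}\cdot(M\sqrt\Delta+\Delta)$.

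Part (b) is the integrated form of Zhai's tail bound. We also use the commute time identity: an expected round trip between $u$ and $v$ takes $\operatorname{vol}\cdot R(u,v)$ steps. It gives
$$\tfrac12\operatorname{vol}\cdot\Delta\le t_{\rm hit}\le\operatorname{vol}\cdot\Delta.\tag{1}$$

## 4 Cover Time Approximation Bound

In this section we state the guarantee, describe the algorithm, and give the matching hardness results. The proofs are in Appendix B.

**Theorem 4.** There are a universal constant $C$ and a deterministic polynomial-time algorithm with the following property. Given a network $G$ and an integer $k\ge1$, it returns a multiset $F$ of at most $k$ links such that, for every multiset $F^*$ of at most $k$ links,
$$t_{\rm cov}(G+F)\le C\,t_{\rm cov}(G+F^*),\qquad t_{\rm hit}(G+F)\le C\,t_{\rm hit}(G+F^*).$$
If $G$ is a simple unweighted graph, then $G+F$ can be taken to be simple.

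The algorithm uses the *reduced network* $w_U$ on a set $U$, whose Laplacian is the Schur complement of the Laplacian of $G$ onto $U$. First replace $k$ by $\min\{k,\lfloor\operatorname{vol}(G)\rfloor\}$. Then define scales and budgets
$$\rho_i=\frac{2^{i}}{2\operatorname{vol}(G)},\qquad k_i=\lfloor k\min\{1,\rho_i\}\rfloor\qquad(i=0,1,\dots).$$

**Centers.** Let $U_0=\mathcal S$. To obtain $U_i$, start from $U=U_{i-1}$ and apply the following moves until neither is possible:

- delete a state $u\in U$ with $R_G(u,U\setminus\{u\})<\rho_i$;
- insert a state $v\in U_{i-1}$ with $R_G(v,U)>2\rho_i$.

**Groups.** Use the greedy cut algorithm to split $U_i$ into $X_i$ and $Y_i\neq\emptyset$, so that at least half of the total weight of $w_{U_i}$ crosses the cut. Scan $X_i$, collecting states into a group and closing the group as soon as its $w_{U_i}$-weight to $Y_i$ reaches $1/\rho_i$. Let $g_i$ be the number of closed groups. Call level $i$ *affordable* if
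$$|U_i|-1-g_i\le k_i.$$

**Stars.** Let $i+1$ be the first affordable level.

- If $|U_{i+1}|-1\le k_{i+1}$, choose $W$ with $U_{i+1}\subseteq W\subseteq U_i$ and $|W|=\min\{|U_i|,k_{i+1}+1\}$. All of $W$ forms one *main part*.
- Otherwise let $W=U_{i+1}$. Keep exactly $|U_{i+1}|-1-k_{i+1}$ groups of level $i+1$ as separate parts. The rest of $W$, which contains $Y_{i+1}$, forms the main part.

Place a star on each part. In both cases the stars have $\ell=\min\{|U_i|-1,k_{i+1}\}$ edges in total. Output $\mu=\lfloor k/\ell\rfloor$ copies of each edge, or nothing if $\ell=0$.

Each group saves one star edge, because the primitive actions already connect it to the main part well enough. The last unaffordable level serves as a certificate: it shows that no choice of $k$ links can do much better.

The constant in Theorem 4 cannot be brought arbitrarily close to one.

**Theorem 5.** It is NP-hard to find a $1.003$-approximate solution of the option selection problem, even on simple unweighted graphs whose degrees are bounded by a constant.

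The symmetry assumption cannot simply be dropped either.

**Theorem 6.** For every fixed $\epsilon>0$, it is NP-hard to find a $2^{n^{1-\epsilon}}$-approximate solution on deterministic MDPs with strongly connected directed state graphs.

## 5 Theoretical Bounds and Links to Example Domains

**Grid worlds.** Deterministic grid worlds, the four-room domain and Towers of Hanoi have reversible moves. Their state graphs are networks, so Theorem 4 applies for every budget.

**Corridor with a rare door.** In this domain, covering options loses a factor $\Omega(n)$. Take a path on $-q,\dots,q$ with unit weights, where $q\ge2$. Join an extra state $o$ to $0$ with weight $3/q^2$, and add loops so that every degree is $3$. With $k=1$, covering options links the states where the second Laplacian eigenvector is largest and smallest.

Deleting row and column $0$ from the Laplacian leaves two identical arms and the state $o$. Each arm has smallest eigenvalue $\lambda=2-2\cos\frac{\pi}{2q+1}<3/q^2$, with eigenvector $\sin\frac{\pi x}{2q+1}$. By interlacing, $\lambda$ is the second smallest eigenvalue of the full Laplacian.

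Let $f$ be a corresponding eigenvector. Testing its equation on one arm against the sine vector gives $f(0)=0$. Then $f(o)=0$ and $f(1)=-f(-1)$, so $f(x)\propto\sin\frac{\pi x}{2q+1}$. The heuristic therefore links $-q$ and $q$. This leaves $R(o,0)=q^2/3$, and (1) gives cover time $\Omega(q^3)$. Linking $o$ and $0$ gives $O(q^2)$, by summing commute times over the edges of the tree.

**Weakly connected rooms.** This domain shows why groups are needed. Give every pair of states weight $n^{-3}$, add loops so that every degree is $1$, and let $k=n-2$. A single star misses some state, so its cover time is $\Omega(n^3)$ by (1). With two stars of about equal size, every state is within resistance $1$ of a center, and the two centers are within resistance $O(n)$. Hence $M^2=O(n)$ and the cover time is $O(n^2)$.

**Chain MDP.** In a combination lock, a wrong action returns the agent to the start, and random exploration takes exponential time (Whitehead, 1991; see also Liu and Brunskill, 2018). Doubling the distance to a state then roughly squares the time needed to reach it. The proof of Theorem 6 uses this amplification.

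## 6 Conclusion

On undirected state graphs, the best $k$ pairs of point options for exploration can be approximated within a constant factor, and there is no approximation scheme unless P = NP. On directed state graphs, even very weak approximation is NP-hard. We have not optimized the constant, and our results assume known dynamics and measure time in decisions. Charging each option for its duration remains an open direction.

## Appendix A. Preliminaries

We collect standard facts about networks (Lyons and Peres, 2016) and Gaussian vectors (Ledoux and Talagrand, 1991). Inner products, orthogonality and the norm $\|\cdot\|$ refer to $\mathcal E_G$. Thus $\eta^{G,U}$ is the standard Gaussian vector of $\mathcal V_U$, and its variance at $v$ is $R_G(v,U)$. For $U=\{z\}$, the difference of its values at $u$ and $v$ has variance $R_G(u,v)$.

**(A1) Harmonic extension.** Let $A_Wf$ be the function of least $\mathcal E_G$-energy that agrees with $f$ on $W$. Each of its values is a convex combination of the values of $f$ on $W$, with coefficients independent of $f$. For $\emptyset\ne U\subseteq W$, the map $I-A_W$ is the orthogonal projection of $\mathcal V_U$ onto $\mathcal V_W$.

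**(A2) Reduced network.** The weights $w_U$ are nonnegative, and
$$\mathcal E_G(A_Uf)=\sum_{\{u,u'\}\subseteq U}w_U(u,u')(f(u)-f(u'))^2.$$
The reduced degree $d_U(u)=\sum_{u'\ne u}w_U(u,u')$ equals $1/R_G(u,U\setminus\{u\})$.

**(A3) Markov property.** By (A1), $\eta^{G,U}$ is the sum of $A_W\eta^{G,U}$ and an independent copy of $\eta^{G,W}$. Hence
$$R_G(v,U)\le R_G(v,W)+\max_{x\in W}R_G(x,U),\qquad M(G,U)\le M(G,W)+\mathbb E\max_{x\in W}|\eta^{G,U}(x)|.$$

**(A4) Gaussian maxima.** For $q$ centered jointly Gaussian variables of variance at most $\sigma^2$, the expected largest absolute value is at most $\sigma\sqrt{2\ln 2q}$. If all pairwise differences have variance at least $\sigma^2$, the expected maximum is $\gtrsim\sigma\sqrt{\ln q}$ (Sudakov's inequality). In particular, $\Delta(G)\lesssim M(G)^2$.

**(A5) Comparison.** If $\xi$ and $\zeta$ are centered Gaussian vectors with $\operatorname{Cov}\xi\preceq\operatorname{Cov}\zeta$, then $\mathbb E\|\xi\|_\infty\le\mathbb E\|\zeta\|_\infty$. In particular, adding links cannot increase $M(G,U)$.

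The following lemma supplies the lower bounds needed for Theorem 4.

**Lemma 7.** Let $H$ be a network and $q\ge2$. Suppose that functions $f_1,\dots,f_q$ and states $x_1,\dots,x_q$ satisfy $f_a(x_b)=\mathbf 1\{a=b\}$ and $\sum_a\mathcal E_H(f_a)\le q\kappa$. Then $\Delta(H)\gtrsim1/\kappa$ and $M(H)^2\gtrsim(\ln q)/\kappa$.

*Proof.* More than $q/2$ of the functions have energy at most $2\kappa$, so at least $\max\{2,\sqrt q\}$ of them do. Their states have pairwise resistance at least $1/(2\kappa)$. Apply (A4). ∎

Taking the indicator functions of all states gives, for every network $H$,
$$\Delta(H)\gtrsim \frac n{\operatorname{vol}(H)},\qquad M(H)^2\gtrsim\frac{n\ln n}{\operatorname{vol}(H)}.\tag{2}$$

## Appendix B. Proofs in Section 4

### B.1 The Approximation Guarantee

Until the final proof of this subsection, assume $1\le k\le\operatorname{vol}(G)$. We first check that the algorithm is well defined.

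**Lemma 8.** The algorithm runs in polynomial time. Level $0$ is unaffordable, and some later level is affordable. At every level,
$$d_{U_i}(u)\le1/\rho_i\quad(u\in U_i),\qquad R_G(v,U_i)\le4\rho_i\quad(v\in\mathcal S).$$

*Proof.* The working set never becomes empty, because $R_G(u,\emptyset)=\infty$. Let $L_{-U}$ be the Laplacian with the rows and columns of $U$ removed, where the empty matrix has determinant $1$. For $v\notin U$, Cramer's rule gives
$$R_G(v,U)=\det L_{-(U\cup\{v\})}\big/\det L_{-U}.$$
So every move at level $i$ multiplies the potential $(\sqrt2\rho_i)^{-|U|}\det L_{-U}$ by more than $\sqrt2$. The logarithm of this potential is bounded in absolute value by a polynomial in $i$ and the input length. The same therefore holds for the number of moves.

Both inequalities are immediate at level $0$. At later levels the first follows from the stopping rule and (A2). The second follows by induction from (A3), since $4\rho_{i-1}+2\rho_i=4\rho_i$.

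At level $0$ we have $k_0=0$. Also $g_0=0$, because the total weight is less than $1/\rho_0$. Since $n\ge2$, this level is unaffordable. After polynomially many levels $\rho_i>\Delta(G)$. Then $U_i$ is a singleton, and the level is affordable. ∎

Let $i+1$ be the first affordable level, and write
$$U=U_i,\quad\rho=\rho_i,\quad N=|U|,\quad j=N-k_i,\quad D=\sum_{u\in U}d_U(u),\quad r=\min\{4\rho,\,2N/k\}.$$
At level $i$, each closed group has weight less than $2/\rho$ to $Y_i$, and the remainder of $X_i$ has weight less than $1/\rho$. The cut has weight at least $D/4$, so $\rho D\le8g_i+4$. Unaffordability means that $j\ge g_i+2$. Therefore
$$2\le j\le N,\qquad \rho D\le8j.\tag{3}$$
The definition of $k_i$ gives two regimes:
$$\text{if }\rho<1,\text{ then }N>k\rho\text{ and }r\ge2\rho;\qquad\text{if }\rho\ge1,\text{ then }j=N-k.\tag{4}$$
In the output, the two ends of each star edge are at resistance at most $1/\mu\le2\ell/k\le r$. The last step uses $\ell\le N$ and $\ell\le k_{i+1}\le2k\rho$.

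We can now bound the quality of the output by three terms.

**Lemma 9.** Let $\hat G$ be obtained by adding links to $G$, so that the ends of each star edge are at resistance at most $r'$. Then
$$\Delta(\hat G)\lesssim\rho+r',\qquad M(\hat G)\lesssim M(G,U)+\sqrt{\rho\ln j}+\sqrt{r'\ln N}.$$

*Proof.* Let $U'=U_{i+1}$, and let $z$ be the center of the main star. Take any $f$ with $f(z)=0$ and $\mathcal E_{\hat G}(f)\le1$. Then $f$ changes by at most $\sqrt{r'}$ along each star edge.

For a retained group $Q$, (A2) gives
$$\sum_{u\in Q,\ y\in Y_{i+1}}w_{U'}(u,y)(f(u)-f(y))^2\le\mathcal E_G(f)\le1.$$
The weights in this sum total at least $1/(2\rho)$, so some pair has $|f(u)-f(y)|\le\sqrt{2\rho}$. Since $y$ lies in the main part, $|f|\le3\sqrt{r'}+\sqrt{2\rho}$ on all of $W\supseteq U'$.

The function $f-A_{U'}f$ vanishes on $U'$ and has $\mathcal E_G$-energy at most $1$. By Lemma 8 it is at most $\sqrt{8\rho}$ in absolute value. Thus $R_{\hat G}(v,z)\lesssim\rho+r'$ for every $v$, which proves the first claim.

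Let $J$ consist of the star centers and the states of $U\setminus W$. Then $|J|=N-\ell=\max\{1,N-k_{i+1}\}\le j$. Every other state of $U$ is joined to $J$ by a star edge. Applying (A4) to the values on $J$ and to the differences along star edges gives
$$\mathbb E\max_{u\in U}|\eta^{\hat G,\{z\}}(u)|\lesssim\sqrt{(\rho+r')\ln j}+\sqrt{r'\ln N}.$$
By (A3), $M(\hat G)$ exceeds this expectation by at most $M(\hat G,U)$. Finally, $M(\hat G,U)\le M(G,U)$ by (A5), and $j\le N$. ∎

Fix a competitor $H=G+F^*$ with $|F^*|\le k$. The next lemma shows that it must pay the last two terms.

**Lemma 10.** We have $\Delta(H)\gtrsim\rho$ and $M(H)^2\gtrsim\rho\ln j+r\ln N$.

*Proof.* For $u\in U$, let $h_u=A_U\mathbf 1_u$ and $b_u=\max\{2h_u-1,0\}$. The functions $h_u$ are nonnegative and sum to $1$, so the supports $S_u$ of the $b_u$ are disjoint. Moreover $0\le b_u\le1$, $b_u|_U=\mathbf 1_u$, and $\mathcal E_G(b_u)\le4d_U(u)\le4/\rho$.

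Each link touches at most two supports. Hence
$$\sum_u\mathcal E_H(b_u)\le4N/\rho+2k\le20N/r.$$
Lemma 7 gives $\Delta(H)\gtrsim r$ and $M(H)^2\gtrsim r\ln N$. If $\rho<1$, then (3) and (4) complete the proof.

Suppose that $\rho\ge1$. Build a multigraph on $U$ as follows. A link with ends in $S_u$ and $S_{u'}$ gives an edge $uu'$, which is a loop if $u=u'$. A link with one end in $S_u$ and the other outside all supports gives a loop at $u$. Other links are ignored. There are $N$ vertices and at most $k$ edges, so at least $N-k=j$ components are trees.

For such a component $Q$, consider $f_Q=\sum_{u\in Q}c_ub_u$. Requiring $f_Q$ to agree at the two ends of every link imposes at most $|Q|-1$ homogeneous linear equations on the $c_u$. Choose a nonzero solution, scaled so that $\max_u|c_u|=1$ and $c_{u_Q}=1$ for some $u_Q\in Q$.

The links contribute no energy to $f_Q$. On each edge of $G$, at most two of the $b_u$ vary. Therefore
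$$\mathcal E_H(f_Q)=\mathcal E_G(f_Q)\le2\sum_{u\in Q}\mathcal E_G(b_u)\le8\sum_{u\in Q}d_U(u).$$
Also $f_Q(u_{Q'})=\mathbf 1\{Q=Q'\}$. By (3), any $j$ of these functions have total energy at most $8D\le64j/\rho$. Lemma 7 gives $\Delta(H)\gtrsim\rho$ and $M(H)^2\gtrsim\rho\ln j$. ∎

It remains to bound $M(G,U)$. A general Gaussian vector of rank $s$ with unit variances can have a maximum of order $\sqrt s$. For a projection of the free field, the order is only $\sqrt{\ln s}$.

**Lemma 11.** Suppose that $R_G(v,U)\le\sigma^2$ for all $v$. Let $\Pi$ be an orthogonal projection on $\mathcal V_U$ of rank at most $s$, where $s\ge1$. Then $\eta=\eta^{G,U}$ satisfies $\mathbb E\|\Pi\eta\|_\infty\lesssim\sigma\sqrt{\ln2s}$.

*Proof.* For $T\supseteq U$, let $\varphi_v^T\in\mathcal V_T$ represent evaluation at $v$ on $\mathcal V_T$. Then $\|\varphi_v^T\|^2=R_G(v,T)\le\sigma^2$. By (A1),
$$\langle\varphi_v^T,f\rangle=(f-A_Tf)(v)\qquad\text{for all }f\in\mathcal V_U.$$

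Start with $T=U$. While some $v$ has $\|\Pi\varphi_v^T\|^2>\sigma^2/s$, record $\varphi_v^T$ and add $v$ to $T$. Every vector recorded later lies in $\mathcal V_{T\cup\{v\}}$ and is therefore orthogonal to $\varphi_v^T$. After normalization, the recorded vectors are orthonormal, and each has squared projection greater than $1/s$. These squared projections sum to at most $\operatorname{tr}\Pi\le s$. So the process stops with $|T\setminus U|\le s^2$.

For the final $T$ and every $v$,
$$|(\Pi\eta)(v)|\le|\langle\Pi\varphi_v^T,\Pi\eta\rangle|+|(A_T\Pi\eta)(v)|\le\frac{\sigma}{\sqrt s}\|\Pi\eta\|+\max_{x\in T}|(\Pi\eta)(x)|.$$
The first term on the right has expectation at most $\sigma$. The second involves at most $s^2$ nonzero Gaussian variables, each of variance $\|\Pi\varphi_x^U\|^2\le\sigma^2$. Apply (A4). ∎

We now show that the competitor can substantially shrink the field on $\mathcal V_U$ in only a few directions.

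**Lemma 12.** We have $M(G,U)\lesssim M(H)$.

*Proof.* Fix $z\in U$ and work in $\mathcal V_{\{z\}}$. Let $\Pi_1=A_U$ and $\Pi_0=I-A_U$. These are complementary orthogonal projections. The range of $\Pi_0$ is $\mathcal V_U$, and $\Pi_1$ has rank $N-1$.

For a link $e=\{a,b\}\in F^*$, let $\psi_e$ represent the functional $f\mapsto f(a)-f(b)$. Put $K=\sum_e\psi_e\otimes\psi_e$. Since $\mathcal E_H(f)=\langle f,(I+K)f\rangle$, the field $\zeta=\eta^{H,\{z\}}$ has covariance operator $(I+K)^{-1}$. The operator $B=I-(I+K)^{-1}$ satisfies
$$0\preceq B\preceq I,\qquad B\preceq K,\qquad\operatorname{tr}B\le\operatorname{rank}K\le k.$$

Regard $B_0=\Pi_0B\Pi_0$ as an operator on $\mathcal V_U$. Then $\Pi_0\zeta$ has covariance $I-B_0$. Let $\Pi$ project onto the eigenvectors of $B_0$ with eigenvalue greater than $1/2$. Then
$$\operatorname{rank}\Pi\le2\operatorname{tr}B_0,\qquad I-\Pi\preceq2(I-B_0).$$
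Write $\eta=\eta^{G,U}$. By (A5) and (A1),
$$\mathbb E\|(I-\Pi)\eta\|_\infty\le\sqrt2\,\mathbb E\|\zeta-A_U\zeta\|_\infty\le\sqrt2\,\mathbb E(\max\zeta-\min\zeta)=2\sqrt2\,M(H).$$
Apply Lemma 11 to $\Pi\eta$, with $\sigma^2=4\rho$ and $s=1+2\operatorname{tr}B_0$. We obtain
$$M(G,U)\lesssim M(H)+\sqrt{\rho\ln2s}.$$
It remains to show that $\rho\ln 2s\lesssim M(H)^2$.

*Case $\rho<1$.* For each link, $\|\Pi_0\psi_e\|\le\sqrt{R_G(a,U)}+\sqrt{R_G(b,U)}\le4\sqrt\rho$. Using $B\preceq K$ and (4), we get $\operatorname{tr}B_0\le16k\rho\le16N$. Thus $\rho\ln2s\lesssim r\ln N\lesssim M(H)^2$, by (4) and Lemma 10.

*Case $\rho\ge1$.* Here $k\le N-2$. Since $\operatorname{tr}(\Pi_1B)=N-1-\mathbb E\|\Pi_1\zeta\|^2$, we have
$$\operatorname{tr}B_0=\operatorname{tr}B-(N-1)+\mathbb E\,\mathcal E_G(A_U\zeta)\le\sum_{\{u,u'\}\subseteq U}w_U(u,u')R_H(u,u')\le\frac{D\,\Delta(H)}2.$$
By (3), $s\le j(1+8\Delta(H)/\rho)$. Therefore
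$$\rho\ln2s\le\rho\ln2j+8\Delta(H)\lesssim M(H)^2,$$
by Lemma 10 and (A4). ∎

**Theorem 4 (Restated).** The algorithm returns at most $k$ links whose cover time and hitting time are each within a universal constant factor of the optimum. On a simple unweighted graph, the output can be made simple.

*Proof.* Suppose first that $k\le\operatorname{vol}(G)$. The output has at most $\mu\ell\le k$ links. Lemma 9 with $r'=r\le4\rho$, together with Lemmas 10 and 12, gives
$$M(G+F)\lesssim M(H),\qquad\Delta(G+F)\lesssim\Delta(H).$$
Also $\operatorname{vol}(G+F)\le3\operatorname{vol}(G)\le3\operatorname{vol}(H)$. Theorem 3(a) and (1) give both guarantees.

Now let $G$ be simple. The case $n=2$ needs no links, so let $n\ge3$. If $\mu\ge2$, replace the $\mu$ copies of each star edge by $\min\{\lfloor\mu/2\rfloor,n-2\}$ paths of length two between its ends, with distinct midpoints. In all cases, discard repeated edges and edges already in $G$. The budget is respected, and Lemma 9 applies with $r'=6(r+1/n)$. This adds $O(1/n)$ to the bound on $\Delta$ and $O(\sqrt{(\ln n)/n})$ to the bound on $M$. Since $\operatorname{vol}(H)\le3n^2$, both terms are absorbed by (2).

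Finally, suppose that $k>\operatorname{vol}(G)$. The algorithm uses the budget $\bar k=\lfloor\operatorname{vol}(G)\rfloor\ge n$. One competitor within this budget is a spanning star with each edge repeated $\lfloor\bar k/(n-1)\rfloor$ times. It has $\Delta\lesssim n/\operatorname{vol}(G)$. By (1), (A4) and Theorem 3(a), it has $t_{\rm hit}\lesssim n$ and $t_{\rm cov}\lesssim n\ln n$, and hence so does our output. By (2), every network on $n$ states has $t_{\rm hit}\gtrsim n$ and $t_{\rm cov}\gtrsim n\ln n$. ∎

### B.2 Hardness on Undirected Graphs

Both reductions start from vertex cover in graphs of maximum degree three, which is NP-hard (Garey et al., 1976). An instance is a graph $\Gamma$ on $p$ vertices, none of them isolated, and an integer $\tau\le p$. The question is whether $\tau$ vertices can cover all edges. We may assume that $p$ is large.

**Theorem 5 (Restated).** Finding a $1.003$-approximate solution is NP-hard on simple graphs of bounded degree.

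*Proof.* Let $\Gamma'$ consist of $t=2p^{10000}$ disjoint copies of $\Gamma$. Let $X$ be its vertex set, and put $k=t\tau/2$.

For a large constant $d$, construct a simple $d$-regular graph $Z$ with between $|X|$ and $O(|X|)$ vertices and second smallest Laplacian eigenvalue at least $d/2$ (Lubotzky et al., 1988). All resistances in $Z$ are at most $4/d$.

To form $G$, join each $x\in X$ to its own vertex of $Z$, and replace each edge of $\Gamma'$ by a path of length $48$. Then $G$ is simple, has bounded degree, and has $n=\Theta(tp)$ vertices. Every $H=G+F$ with $|F|\le k$ satisfies $\Delta(H)=O(1)$ and $\operatorname{vol}(G)\le\operatorname{vol}(H)\le(1+1/d)\operatorname{vol}(G)$.

*A cover gives a good solution.* Suppose that $\Gamma$ has a cover of size $\tau$. Pair up the copies, and link each cover vertex to its twin in the paired copy. This uses $k$ new edges.

Contract $Z$ to a point. Each cover vertex now has routes of lengths one and two to $Z$, with combined resistance $2/3$. So every vertex outside $Z$ lies on a subnetwork equivalent to a cycle through $Z$ of total resistance $2/3+48+1=149/3$. Hence $R_H(v,Z)\le149/12$ for all $v$. By (A3) and (A4),
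$$M(H)\le\big(\sqrt{149/12}+2/\sqrt d\big)\sqrt{2\ln2n}.$$
Theorem 3(b) gives
$$t_{\rm cov}(H)\le\big(\tfrac{149}{12}+O(d^{-1/2})+o(1)\big)\operatorname{vol}(G)\ln n.\tag{5}$$

*A good solution gives a cover.* Assign each vertex outside $Z$ to the nearer end of its path, breaking ties in a fixed way. Given $F$, mark the vertices of $X$ to which endpoints of links are assigned. At most $t\tau$ vertices are marked. Call $F$ *bad* if at least $t$ edges of $\Gamma'$ have no marked end.

If $F$ is not bad, add one end of each such edge to the marked set. This gives a cover of $\Gamma'$ with fewer than $t(\tau+1)$ vertices, so $\Gamma$ has a cover of size $\tau$.

Suppose that $F$ is bad. Choose a matching of at least $t/5$ edges with no marked end. For a matching edge $e=xx'$, let $T_e$ consist of its path and the first $23$ vertices on each other path leaving $x$ or $x'$. These sets are disjoint and mutually nonadjacent, and they contain no endpoint of a link. Let $T$ be the complement of their union. The restrictions of $\eta^{H,T}$ to the sets $T_e$ are then independent.

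Apart from the path of $e$, each of $x$ and $x'$ has conductance at most $1+2/24=13/12$ to $T$. So the field at the midpoint of this path has variance at least $(24+12/13)/2=162/13$. The maximum of $q$ independent standard Gaussians has mean $(1-o(1))\sqrt{2\ln q}$. By (A3) and Jensen's inequality,
$$M(H)\ge\mathbb E\max_v\eta^{H,T}(v)\ge(1-o(1))\sqrt{2\cdot\tfrac{162}{13}\ln t}.$$
Since $\ln t\ge(0.9999-o(1))\ln n$, Theorem 3(b) gives
$$t_{\rm cov}(H)\ge\big(0.9999\cdot\tfrac{162}{13}-o(1)\big)\operatorname{vol}(G)\ln n.\tag{6}$$

We have $\frac{162}{13}\big/\frac{149}{12}=\frac{1944}{1937}>1.0036$. For large $d$ and $p$, the bound (6) therefore exceeds $1.003$ times the bound (5). So a $1.003$-approximate solution is bad exactly when $\Gamma$ has no cover of size $\tau$. Badness can be checked in polynomial time. ∎

### B.3 Hardness on Directed Graphs

**Theorem 6 (Restated).** For every fixed $\epsilon>0$, finding a $2^{n^{1-\epsilon}}$-approximate solution is NP-hard on strongly connected deterministic MDPs.

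*Proof.* We may assume $\epsilon<1$. Put $L=p^{\lceil2/\epsilon\rceil}$ and $k=\tau$. Create a root $z$, a state for each vertex $x$ of $\Gamma$, and a state for each edge $y$ of $\Gamma$. Add the following arcs, each of which is an action:

- a directed path of length $L$ from $z$ to each $x$;
- a directed path of length $L$ from $x$ to $y$ whenever $x$ is an end of $y$;
- an arc from $y$ to every interior state of its two incoming paths.

At each state other than $z$, add as many actions that reset to $z$ as there are other actions. The resulting MDP is strongly connected, and $pL\le n\le4pL$. An *excursion* is the part of the walk between successive visits to $z$.

Suppose that $\Gamma$ has a cover of size $\tau$, and link $z$ to its vertices. From any other state, the walk returns to $z$ in one step with probability at least $1/2$. So an excursion has expected length at most $3$. It reaches any specified state with probability at least
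$$\frac1{2p}\cdot\frac17\cdot2^{-(L-1)}\cdot\frac1{4L}.$$
For a state on a path into $y$, the four factors correspond to taking the option to a covered end of $y$, entering the path to $y$, following it, and taking one arc out of $y$. States on the paths leaving $z$ are reached directly, with larger probability. By Wald's identity, $t_{\rm hit}=O(n2^L)$, and so $t_{\rm cov}=O(n^22^L)$.

Now take any $F$ with $|F|\le k$. Give primitive arcs length $1$ and options length $0$, and compute a shortest-path tree from $z$. The tree uses each link in at most one direction, so it enters at most $k$ states through options.

Assign the states on the path from $z$ to $x$, other than $z$, to $x$. Assign $y$ and the interiors of its two incoming paths to one fixed end of $y$. Mark a vertex of $\Gamma$ if the tree enters one of its assigned states through an option. At most $\tau$ vertices are marked.

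If some edge $y$ has no marked end, then its tree path uses only primitive arcs, so its distance from $z$ is $2L$. An excursion that reaches $y$ must therefore make at least $2L-1$ primitive moves from states other than $z$ without resetting. Each such move is a reset with conditional probability $1/2$. Hence $t_{\rm cov}\ge2^{2L-1}$.

The ratio between the two bounds is $\Omega(2^L/n^2)$. Since $n\le4L^{1+\epsilon/2}$, this exceeds $2^{n^{1-\epsilon}}$ for large $p$. So the marked vertices of a $2^{n^{1-\epsilon}}$-approximate solution form a cover exactly when $\Gamma$ has a cover of size $\tau$. ∎
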